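# Square-Root Laws for Q(σ,λ) Control: The Trade-off between Eligibility Traces and Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

$Q(\sigma,\lambda)$ interpolates between Sarsa$(\lambda)$ and naive $Q(\lambda)$ and never cuts its traces. How long may these traces be when the behavior policy explores with probability $\epsilon$? For $\sigma=0$, Harutyunyan et al. left this question open and hypothesized that control obeys a bound like the one for policy evaluation, $2\lambda\epsilon<(1-\gamma)/\gamma$. We prove that the exact threshold for the off-line control iteration is
$$\lambda(\epsilon+\sqrt{\epsilon})=\frac{1-\gamma}{\gamma}.$$
The square root persists under ordinary $\epsilon$-greedy exploration for every $\sigma<\lambda$, where failure takes the form of attracting cycles. The iteration converges for all $\gamma$ and $\epsilon$ if and only if $\sigma\ge\lambda$. We then show that the sampled on-line algorithm, with vanishing step-sizes balanced across state-action pairs, converges in a much larger region. In particular, naive $Q(\lambda)$ converges under arbitrary exploring behavior policies when $\lambda<\sqrt{1-\gamma}/(2\gamma)$, whereas the known condition is $\lambda<(1-\gamma)/(2\gamma)$. This order cannot be improved.

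## 1 Introduction

Eligibility traces spread a temporal-difference (TD) error over many earlier decisions. In off-policy learning some of those decisions were exploratory. Retrace [Munos et al., 2016] protects itself by cutting the trace. $Q(\sigma,\lambda)$ [Yang et al., 2018] keeps the whole trace and uses the degree of sampling $\sigma$ of De Asis et al. [2018] to mix sampled and expected targets. Its operator is that of Sarsa$(\lambda)$ at $\sigma=1$, of Peng's $Q(\lambda)$ at $\sigma=\lambda$, and of naive $Q(\lambda)$, also called $Q^*(\lambda)$, at $\sigma=0$.

This raises a basic question: *which combinations of sampling, trace length and exploration are safe for control?*

For $\sigma=0$, Harutyunyan et al. [2016] proved that policy evaluation converges when $2\lambda\epsilon<(1-\gamma)/\gamma$, where $2\epsilon$ bounds the $\ell_1$ distance between the behavior and target policies. For control they obtained only $2\lambda<(1-\gamma)/\gamma$. They posed the existence of an $\epsilon$-dependent bound as an open problem, and hypothesized that it closely resembles the evaluation bound. The $\epsilon$-free condition is also the one in Theorem 3 of Yang et al. [2018], and it is still the one given for the untruncated operator by Ok et al. [2026]. Kozuno et al. [2021] proved convergence of Peng's operator for fixed and for conservatively updated behavior policies. They also found an oscillation of $Q^*(1)$ under a fixed behavior policy.

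This paper makes three contributions.

- We find the exact $\lambda$–$\epsilon$ threshold of off-line $Q^*(\lambda)$ control (Theorems 1 and 2). An $\epsilon$-dependent bound exists, but it has a different order from the hypothesized one.
- For $\epsilon$-greedy $Q(\sigma,\lambda)$ with $\sigma<\lambda$, we show that the critical value of $(1-\gamma)/\gamma$ is asymptotic to $\sqrt{\lambda(\lambda-\sigma)\epsilon}$ as $\epsilon\to0$ (Theorem 3). Consequently $\sigma=\lambda$ is the least biased degree of sampling that is always safe off-line.
- We prove convergence with probability one of the on-line algorithm well beyond the contraction bounds (Theorem 4). For $\sigma=0$, the condition is sharp up to a factor of four (Theorem 5).

## 2 Framework and Notation

Consider a finite Markov decision process (MDP) with expected rewards $r(s,a)$ and discount $\gamma\in(0,1)$. For a state function $v$, a state-action function $Q$ and a policy $\pi$, write
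$$(Pv)(s,a)=\sum_{s'}P^a_{ss'}v(s'),\qquad (\pi Q)(s)=\sum_a\pi(s,a)Q(s,a),\qquad (\max Q)(s)=\max_aQ(s,a).$$
Rows of $P$ sum to at most one, and the missing mass is the probability of termination. Norms are sup-norms unless stated otherwise, and inequalities are componentwise. A policy $\pi$ is *greedy* for $Q$ if $\pi Q=\max Q$. The optimal state-action value is $q^*$.

### 2.1 Behavior Policies

Fix $\sigma,\lambda,\epsilon\in[0,1]$. At iteration $k$ the target policy $\pi_k$ is greedy for $Q_k$, and the behavior policy is
$$\mu_k=(1-\epsilon)\pi_k+\epsilon\rho_k .$$
We study two settings.

- **(E) $\epsilon$-greedy exploration.** Here $\sigma$ is arbitrary and $\rho_k=\rho$ is a fixed policy. The case $\epsilon=1$ is an arbitrary fixed behavior policy.
- **(A) Arbitrary exploration.** Here $\sigma=0$ and the policies $\rho_k$ are arbitrary. Equivalently, $\mu_k$ is any policy within $\ell_1$ distance $2\epsilon$ of a greedy policy at every state.

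### 2.2 Constants and Fixed Point

Throughout the paper,
$$h=\frac{1-\gamma}{\gamma},\qquad c=\lambda(1-\epsilon),\qquad d=(\lambda-\sigma)\epsilon,\qquad m=\sigma\epsilon,\qquad b=1-\lambda+d,$$
and $d_+=\max(d,0)$. The numbers $b,c,m$ are nonnegative and sum to one.

Let $M_t(Q)=(1-t)\max Q+t\rho Q$. The *Bellman residual* is
$$B(Q)=r+\gamma PM_m(Q)-Q .$$
In setting (A) we have $m=0$, so $B$ does not involve $\rho$. Since $Q\mapsto r+\gamma PM_m(Q)$ is a monotone $\gamma$-contraction, $B$ has a unique zero $q_\sigma$. It is nonincreasing in $\sigma$, and $q_0=q^*$.

## 3 Mixed-sampling Operator near the Greedy Policy

**Definition 1** [Yang et al., 2018]. Put $\nu=\sigma\mu+(1-\sigma)\pi$. The mixed-sampling operator is
$$\mathcal T^{\pi,\mu}_{\sigma,\lambda}Q=Q+(I-\gamma\lambda P\mu)^{-1}(r+\gamma P\nu Q-Q).$$

If $\pi$ is greedy for $Q$ and $\mu=(1-\epsilon)\pi+\epsilon\rho$, then $\nu Q=M_m(Q)$. The increment $u=\mathcal T^{\pi,\mu}_{\sigma,\lambda}Q-Q$ is then the unique solution of
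$$u=B(Q)+\gamma\lambda P\mu u. \tag{1}$$

**Lemma 1.** *Let $\pi,\rho$ be any policies and $\mu=(1-\epsilon)\pi+\epsilon\rho$. Then $Q^+=\mathcal T^{\pi,\mu}_{\sigma,\lambda}Q$ is the unique solution of*
$$Q^+=r+\gamma P\big[(b\pi-d\rho)Q+(c\pi+(m+d)\rho)Q^+\big]. \tag{2}$$
*For fixed $\pi$ and $\rho$, the operator has Lipschitz constant at most $\eta=\gamma(1-\lambda+2d_+)/(1-\gamma\lambda)$. Moreover, $\eta<1$ exactly when $h>2d_+$.*

*Proof.* Multiply Definition 1 by $I-\gamma\lambda P\mu$, and use $\lambda\mu=c\pi+(m+d)\rho$ and $\nu-\lambda\mu=b\pi-d\rho$. These two maps have norms at most $\lambda$ and $b+|d|=1-\lambda+2d_+$. ∎

For $\sigma=0$, this is the evaluation bound of Harutyunyan et al. [2016].

**Remark 1.** The operator depends on $\gamma$ and $P$ only through $\gamma P$. An example with discount $\gamma_0<\gamma$ becomes one with discount $\gamma$ if every action terminates with probability $1-\gamma_0/\gamma$. When building a counterexample, we may therefore increase $h$.

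## 4 Q(σ,λ) Control Algorithm

The off-line control algorithm is $Q_{k+1}=\mathcal T^{\pi_k,\mu_k}_{\sigma,\lambda}Q_k$.

### 4.1 Convergence

We track three one-sided quantities: overestimation, underestimation, and the largest decrease in one iteration. One-sided estimates are familiar from $\lambda$-policy iteration [Bertsekas and Tsitsiklis, 1996; Scherrer, 2013], where the decreases die out by themselves. With exploration, the three quantities form a feedback loop.

**Theorem 1 (Convergence of off-line control).** *In setting (E) or (A), suppose that*
$$h>d_++\sqrt{d_+(c+d_+)}. \tag{3}$$
*Put $\theta=\gamma\big(1+d_++\sqrt{d_+(c+d_+)}\big)<1$. For every $\theta'\in(\theta,1)$ there is a constant $C$, independent of the MDP, such that*
$$\|Q_k-q_\sigma\|\le C\,\theta'^{\,k}\,\|Q_0-q_\sigma\| .$$

*Proof.* Let $x_k=Q_k-q_\sigma$ and $u_k=x_{k+1}-x_k$. Let $e_k^+$ and $e_k^-$ be the norms of the positive and negative parts of $x_k$. Let $f_k$ be the norm of the negative part of $u_k$. By (1),
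$$x_{k+1}=\gamma P\big[M_m(Q_k)-M_m(q_\sigma)+\lambda\mu_ku_k\big]. \tag{4}$$
With $\nu_k=\sigma\mu_k+(1-\sigma)\pi_k$, we have $M_m(Q)\ge\nu_kQ$ for every $Q$, with equality at $Q_k$.

*Overestimation.* Equation (4) gives $x_{k+1}\le\gamma P[(b\pi_k-d\rho_k)x_k+\lambda\mu_kx_{k+1}]$. Hence
$$e^+_{k+1}\le\gamma\big[(1-\lambda+d_+)e_k^++d_+e_k^-+\lambda e^+_{k+1}\big]. \tag{5}$$

*Underestimation.* Let $\pi^\circ$ be greedy for $q_\sigma$. Then (4) gives
$$x_{k+1}\ge\gamma P\big[(1-m)\pi^\circ x_k+c\pi_ku_k+\rho_k\big(mx_k+(m+d)u_k\big)\big].$$
The argument of $\rho_k$ equals $mx_{k+1}+du_k$, which we use when $d\ge0$. It also equals $(m+d)x_{k+1}-dx_k$, which we use when $d<0$. With $m'=\min(m,m+d)\ge0$, we obtain
$$e^-_{k+1}\le\gamma\big[(1-m')e_k^-+m'e^-_{k+1}+(c+d_+)f_k\big]. \tag{6}$$

*Decrease.* Subtract two consecutive instances of (4), and use $M_m(Q_{k+1})-M_m(Q_k)\ge\nu_ku_k$:
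$$u_{k+1}\ge\gamma P\big[(b\pi_k-d\rho_k)u_k+\lambda\mu_{k+1}u_{k+1}\big].$$
Since $u_k\le e^+_{k+1}+e_k^-$, this yields
$$f_{k+1}\le\gamma\big[(1-\lambda+d_+)f_k+d_+(e^+_{k+1}+e_k^-)+\lambda f_{k+1}\big]. \tag{7}$$

For $z_k=(e_k^+,e_k^-,f_k)^\top$, inequalities (5)–(7) say that $z_{k+1}\le L_0z_k+L_1z_{k+1}$. Here $L_0,L_1$ are nonnegative and
$$L=L_0+L_1=\gamma I+\gamma\begin{pmatrix}d_+&d_+&0\\0&0&c+d_+\\d_+&d_+&d_+\end{pmatrix}.$$
The last matrix has characteristic polynomial $t[(t-d_+)^2-d_+(c+d_+)]$, so $L$ has spectral radius $\theta$. The vector $w=(\theta'I-L)^{-1}\mathbf 1$ is therefore positive and satisfies $Lw\le\theta'w$.

Put $n_k=\max_i z_{k,i}/w_i$. Then $n_{k+1}\le\theta'\max(n_k,n_{k+1})$, which forces $n_{k+1}\le\theta'n_k$. Finally, (1) gives $f_0\le(1+\gamma)\|x_0\|/(1-\gamma\lambda)$. ∎

### 4.2 Exactness of the Threshold

For $\sigma=0$ we have $d=\lambda\epsilon$ and $c+d=\lambda$, so (3) reads $\lambda(\epsilon+\sqrt\epsilon)<h$. We show that this is exact by sending a wave of error around a ring of states. Rings with "move" and "stay" actions also appear in counterexamples for Monte Carlo control with nonuniform updates [Oliviers and Vinnicombe, 2026]. Here every pair is updated at once, and the wave is sustained by exploration.

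**Theorem 2 (Exact threshold).** *In setting (A), suppose that $\lambda(\epsilon+\sqrt\epsilon)>h$. There are a finite MDP, an initial $Q_0$ and policies $\rho_k$ for which $Q_k$ is periodic and nonconstant. At every iteration the greedy policy is unique and suboptimal.*

*Proof.* The number $d+\sqrt{d(c+d)}$ is the positive root of $t^2-2dt-cd$. The hypothesis therefore gives $d>0$ and
$$h^2<d(2h+c). \tag{8}$$

The states are $\mathbb Z_N$, and there are three kinds of action:

- *step* leads from $s$ to $s-1$ with reward $0$;
- *stay* leads from $s$ to $s$ with reward $-g$, where $g>0$ is chosen below;
- for each state $i$, a *jump* leads to $i$ with reward $-2$.

Let $\kappa=c/(h+c)$ and $\psi(j)=\kappa^j$ for $0\le j<N$, with $0^0=1$. Extend $\psi$ periodically. Writing $s'$ for the successor of $(s,a)$, we seek an orbit
$$Q_k(s,a)=r(s,a)+C-\psi(s'-k+1). \tag{9}$$
Put $\Delta(j)=\psi(j)-\psi(j+1)$ and
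$$F=\Delta(0)=\frac h{h+c},\qquad G=-\Delta(N-1)=1-\kappa^{N-1}.$$
Then $\Delta(j)\le\kappa F$ for $j\ne0$.

*Greedy policies.* Write $j=s-k$. In (9), the value of stay minus the value of step is $\Delta(j)-g$. Jumps are strictly worse than step because $0\le\psi\le1$. Hence, if
$$\kappa F<g<F, \tag{10}$$
the unique greedy policy stays at $s=k$ and steps elsewhere. It is suboptimal, since always stepping has value zero.

*Exploration.* Under (9), the increment $Q_{k+1}-Q_k$ equals $-F$ for the jump to $k$ and $G$ for the jump to $k-1$. Given $\xi\in[0,F+G]$, let $\rho_k$ mix these two jumps so that $\rho_k(Q_{k+1}-Q_k)$ equals $-F$ at $j=0$ and $\xi-F$ elsewhere.

*The recursion.* Since $m=0$ and $b+c=1$, equation (2) holds provided that
$$\begin{aligned}(1+h)(C-\psi(j))&=C-b\psi(j)-c\psi(j-1)+d(\xi-F)&&(j\ne0),\\ (1+h)(C-1)&=C-g-(1-bF)-dF&&(j=0).\end{aligned}$$
The first line holds with $C=d(\xi-F)/h$, because $(h+c)\psi(j)=c\psi(j-1)$. Using $h=(h+c)F$, the second line then reduces to
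$$g=(1+h)F-d\xi .$$
At $\xi=0$ this exceeds $F$. Inequality (8) is equivalent to $hF<d(F+1)$, so for large $N$ it is below $F$ at $\xi=F+G$. Some intermediate $\xi$ therefore gives (10). ∎

### 4.3 Attracting Cycles under ε-Greedy Exploration

Theorem 2 uses adversarial exploration. The same square root, with the same leading constant, appears under uniform exploration and from an open set of initial values.

**Theorem 3 (Attracting cycles).** *Let $\sigma<\lambda$ and $0<\epsilon<(\lambda-\sigma)/(5\lambda)$. Suppose that*
$$h<\sqrt{cd}-m .$$
*Then there is a finite MDP on which, in setting (E) with uniform $\rho$, every $Q_0$ in a nonempty open set is attracted to a nonconstant periodic orbit. All the greedy policies $\pi_k$ are suboptimal.*

*Proof.* The bound on $\epsilon$ gives $\sqrt{cd}>2\lambda\epsilon\ge m+2d$, and in particular $c>d$. By Remark 1 we may take $h$ below but arbitrarily close to $\sqrt{cd}-m$. Then $h>2d$, so $\eta<1$ in Lemma 1. Put $n=h+m$.

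**Step 1: a wave on $\mathbb Z$.** Use step with reward $0$, stay with reward $-1$, and one jump $s\mapsto s-2$ with reward $-L$. For now, let $\rho$ always jump. Let $\hat\pi_k$ stay at $s=k$ and step elsewhere.

With $C=-mL/h$, formula (9) solves (2) for the policies $\hat\pi_k$ if
$$\begin{aligned}(n+c)\psi(j)&=(c-d)\psi(j-1)+(m+d)\psi(j-2)\qquad(j\ne0),\\ n\psi(0)&=b+c-b\Delta(0)+(m+d)\psi(-2)-d\psi(-1).\end{aligned} \tag{11}$$
Set $\psi(j)=0$ for $j<0$. The first equation at $j=1$ gives $\Delta(0)=\frac{n+d}{n+c}\psi(0)$. The second equation then determines $\psi(0)>0$, and
$$\Delta(0)=\frac{b+c}{b+n(n+c)/(n+d)} .$$
This exceeds $1$ because $n^2<cd$, and it tends to $1$ as $n\uparrow\sqrt{cd}$.

After division by $n+c$, the first equation in (11) has nonnegative coefficients with sum $\kappa=(c+m)/(c+m+h)<1$. Hence $0\le\psi\le\psi(0)$ and $\psi(j)\to0$. The differences $\Delta(j)$ obey the same recursion for $j\ge1$, and $\Delta(-1)<0$. It follows that $\Delta(j)\le\kappa\Delta(0)$ for every $j\ne0$.

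Fix $h$ so close to $\sqrt{cd}-m$ that $\kappa\Delta(0)<1<\Delta(0)$, and put $L=\psi(0)+1$. The value of stay minus that of step is $\Delta(j)-1$, and a jump is worse than step by at least $1$. Thus $\hat\pi_k$ is greedy for (9) with a uniform margin, which we call $3\delta$.

**Step 2: a finite MDP.** Restrict $\psi$ to $\{0,\dots,N-1\}$ and work on $\mathbb Z_N$. Replace the jump by $\ell$ identical copies, and let $\rho$ be uniform on all $\ell+2$ actions. Let $\hat Q_k$ be given by (9).

The margin is preserved, since the only new difference is $\psi(N-1)-\psi(0)\le0$. The sequence $\hat Q_k$ is bounded uniformly in $N$ and $\ell$. It satisfies (2) up to an error $O(\psi(N-1)+\psi(N-2)+1/\ell)$. Choose $N$ and $\ell$ so that this error is at most $(1-\gamma\lambda)(1-\eta)\delta$.

**Step 3: attraction.** If $\|Q_k-\hat Q_k\|\le\delta$, then $\pi_k=\hat\pi_k$. Lemma 1 then gives
$$\|Q_{k+1}-\hat Q_{k+1}\|\le\eta\delta+(1-\eta)\delta=\delta .$$
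So every $Q_0$ within $\delta$ of $\hat Q_0$ follows the policies $\hat\pi_k$ forever. The corresponding operators form an $N$-periodic sequence of contractions, so $Q_k$ approaches their unique periodic orbit. This orbit is nonconstant because its greedy policy is unique and changes with $k$. ∎

**Corollary 1.** *Consider off-line control with uniform $\epsilon$-greedy exploration.*

1. *Fix $\sigma<\lambda$. The infimum of the values $h$ for which the algorithm converges on every finite MDP, from every $Q_0$, is $\sqrt{\lambda(\lambda-\sigma)\epsilon}+O(\epsilon)$ as $\epsilon\to0$.*
2. *The algorithm converges for all finite MDPs and all $Q_0,\gamma,\epsilon$ if and only if $\sigma\ge\lambda$.*

*Proof.* For small $\epsilon$, Theorems 1 and 3 place the infimum in $[\sqrt{cd}-m,\sqrt{cd}+2d]$, and the left endpoint is positive. If $\sigma\ge\lambda$, then $d_+=0$ and (3) always holds. ∎

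Since $q_\sigma$ is nonincreasing in $\sigma$, the value $\sigma=\lambda$ has the least bias among the always safe choices.

## 5 On-line Implementation of Q(σ,λ)

### 5.1 On-line Learning

We analyze the backward-view algorithm of Yang et al. [2018], with step-sizes that may depend on the state-action pair.

> **Algorithm 1.** In episode $k$, choose a deterministic policy $\pi_k$ greedy for $Q_k$ and follow $\mu_k$. Start from $Q=Q_k$ and $Z=0$. After each transition, compute
> $$\delta_t=R_t+\gamma\big[\sigma Q(S_{t+1},A_{t+1})+(1-\sigma)(\pi_kQ)(S_{t+1})\big]-Q(S_t,A_t),$$
> where the bracket is zero at termination. Then, for all $(s,a)$, set
> $$Z(s,a)\leftarrow\gamma\lambda Z(s,a)+\mathbb I\{(S_t,A_t)=(s,a)\},\qquad Q(s,a)\leftarrow Q(s,a)+\alpha_k(s,a)\,\delta_t\,Z(s,a).$$
> Let $Q_{k+1}$ be the value of $Q$ at the end of the episode.

Let $\mathcal F_k$ be the history before episode $k$, including $\pi_k$, $\mu_k$ and the step-sizes for that episode. Let $T_k$ be the length of the episode. Let $D_k(s,a)$ be its expected number of visits to $(s,a)$ given $\mathcal F_k$.

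**Assumption 1.** The rewards and $\mathbb E[T_k^4\mid\mathcal F_k]$ are bounded by a constant, and $D_k(s,a)$ is bounded below by a positive constant.

**Assumption 2 (Balanced step-sizes).** There are deterministic $\alpha_k>0$ with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$ such that, with probability one, $\alpha_k(s,a)D_k(s,a)/\alpha_k\to1$ for every $(s,a)$.

**Remark 2.** Balancing needs no model when the start distribution is fixed. For a fixed behavior policy, the usual rule $\alpha_k(s,a)=1/(1+\text{number of earlier visits})$ is balanced by the law of large numbers. In setting (E), one can divide $\alpha_k$ by an empirical estimate of $D_k(s,a)$ from earlier episodes with the same greedy policy. Uniform update rates are also the setting of Tsitsiklis [2002]. Without a condition on the rates, even Monte Carlo control with greedy rollouts can cycle [Bertsekas and Tsitsiklis, 1996; Chen, 2026; Oliviers and Vinnicombe, 2026].

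### 5.2 On-line Learning Convergence Analysis

**Theorem 4 (Convergence of on-line control).** *Under Assumptions 1 and 2, Algorithm 1 satisfies the following.*

1. *In setting (E), $Q_k\to q_\sigma$ with probability one if*
$$2d_+<\sqrt{h(h+b)}. \tag{12}$$
2. *For $\sigma=0$ and arbitrary behavior policies $\mu_k$, $Q_k\to q^*$ with probability one if*
$$\lambda<\frac{\sqrt{1-\gamma}}{2\gamma}. \tag{13}$$

Small steps average the past, and the averaging smooths out waves like those of Section 4. The next lemma shows that this smoothing survives maximization over actions. Its method, propagating a modulus of continuity by coupling, is borrowed from gradient estimates for diffusions [Cranston, 1991].

For bounded $f$ on $(-\infty,0]$, define
$$(Kf)(t)=\int_0^\infty e^{-\tau}f(t-\tau)\,d\tau .$$
If $f$ is also Lipschitz, then $K(f+\dot f)=f$. Write $\phi_p(\delta)=1-e^{-p\delta}$.

**Lemma 2 (Smoothing).** *Let $b>0$ and $c,m\ge0$ sum to one. Let $x(t)$, $t\le0$, be a bounded continuous path, and put $v=\max(q+x)-\max q$ for a fixed $q$. Suppose that*
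$$x=\gamma P\,[\,bKv+cv+m\rho x\,]+\gamma K\xi,\qquad \|\xi(t)\|\le J\ \text{ a.e.}$$
*Then, with $p=\sqrt{h/(h+b)}$,*
$$\|x(t)-x(t-\delta)\|\le\frac{2J}{h}\,\phi_p(\delta)\qquad(t\le0,\ \delta\ge0).$$
*In particular, $x$ has Lipschitz constant at most $2J/\sqrt{h(h+b)}$.*

*Proof.* Let $\omega(\delta)=\sup_t\|x(t)-x(t-\delta)\|$. The increments of $v$ and $\rho x$ are also bounded by $\omega$. For bounded $f$,
$$Kf(t)-Kf(t-\delta)=\int_0^\delta\!\!\int_0^\infty e^{-\tau-\tau'}\big[f(t-\tau)-f(t-\delta-\tau')\big]\,d\tau'd\tau .$$
Applying this to $v$ and to $\xi$ gives
$$(1+h)\,\omega(\delta)\le(1-b)\,\omega(\delta)+b\int_0^\delta\!\!\int_0^\infty e^{-\tau-\tau'}\omega(\delta-\tau+\tau')\,d\tau'd\tau+2J\phi_1(\delta). \tag{14}$$
Direct integration shows that
$$b\int_0^\delta\!\!\int_0^\infty e^{-\tau-\tau'}\phi_p(\delta-\tau+\tau')\,d\tau'd\tau=b\,\frac{\phi_p(\delta)-p^2\phi_1(\delta)}{1-p^2}=(h+b)\phi_p(\delta)-h\phi_1(\delta).$$
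Hence $(2J/h)\phi_p$ satisfies (14) with equality. The number $E=\sup_\delta[\omega(\delta)-(2J/h)\phi_p(\delta)]$ is finite and nonnegative. Subtracting the equality from (14) gives $(1+h)E\le E$, so $E=0$. ∎

Let $U(Q)$ be the set of directions $(I-\gamma\lambda P\mu)^{-1}B(Q)$. In part 1 of Theorem 4, $\mu$ ranges over the policies $(1-\epsilon)\pi+\epsilon\rho$ with $\pi$ deterministic and greedy for $Q$. In part 2 it ranges over all policies.

**Lemma 3.** *Let $Q(t)$, $t\le0$, be bounded and Lipschitz. Suppose either that the hypotheses of part 1 hold and $\dot Q\in U(Q)$ a.e., or that those of part 2 hold and $\dot Q\in\operatorname{conv}U(Q)$ a.e. Then $Q(t)\equiv q_\sigma$.*

*Proof.* Put $x=Q-q_\sigma$ and $v=\max Q-\max q_\sigma$. If $\pi$ is greedy at time $t$, the nonnegative function $\max Q-\pi Q$ vanishes at $t$. Thus, for almost every $t$,
$$\pi\dot Q(t)=\tfrac{d}{dt}\max Q(t)\quad\text{for every }\pi\text{ greedy for }Q(t). \tag{15}$$

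*Part 1.* By (1) and (15),
$$x+\dot x=\gamma P\big[bv+c(v+\dot v)+m\rho(x+\dot x)+d\rho\dot x\big].$$
Apply $K$ to obtain
$$x=\gamma P[bKv+cv+m\rho x]+\gamma K(dP\rho\dot x).$$

If $d\le0$, substitute $K\dot x=x-Kx$. This gives
$$x=\gamma P\big[bKv+cv+(m+d)\rho x+|d|\rho Kx\big].$$
The coefficients are nonnegative and sum to one. Hence $\sup\|x\|\le\gamma\sup\|x\|$, and $x=0$.

If $d>0$, then $b>0$. Let $L$ be the Lipschitz constant of $x$. Lemma 2 with $J=dL$ gives $L\le2dL/\sqrt{h(h+b)}$, so $L=0$ by (12). Then (1) gives $B(Q)=0$.

*Part 2.* Let $\beta=\sup_t\|B(Q(t))\|$. By (1), we have $\dot x=B(Q)+\gamma\xi$ with $\|\xi\|\le J:=\lambda\beta/(1-\gamma\lambda)$. Since $B(Q)=\gamma Pv-x$,
$$x=\gamma PKv+\gamma K\xi,\qquad B(Q)=\gamma P(v-Kv)-\gamma K\xi .$$
Use Lemma 2 with $b=1$, for which $p=\sqrt{1-\gamma}$ and $1/h=(1-p^2)/p^2$. It gives
$$\|v-Kv\|\le\frac{2J}{h}\cdot\frac p{1+p}=\frac{2J(1-p)}p .$$
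Therefore
$$\beta\le\frac{\gamma\lambda(2/p-1)}{1-\gamma\lambda}\,\beta .$$
By (13) the factor is less than one, so $\beta=0$. ∎

*Proof of Theorem 4.* We use the limiting-path method [Benaïm et al., 2005], with a rescaling in the spirit of Borkar and Meyn [2000].

**Step 1: one episode.** Let $Y_k=1+\max_{i\le k}\|Q_i\|$. Let $u_k\in U(Q_k)$ be the direction for $\mu_k$. Let $G_k=\sum_t\delta_tZ_t$, with every TD error evaluated at the frozen value $Q_k$. The Markov property at each visit gives $\mathbb E[G_k(s,a)\mid\mathcal F_k]=D_k(s,a)u_k(s,a)$. Traces are bounded by $1/(1-\gamma\lambda)$, so $\|G_k\|=O(T_kY_k)$.

Since $\sum_k\alpha_k^2\,\mathbb ET_k^4<\infty$, we have $\alpha_kT_k^2\to0$ with probability one. For large $k$, the value $Q$ therefore moves by $O(\alpha_kT_kY_k)$ within the episode. Freezing it changes the total update by $O(\alpha_k^2T_k^2Y_k)$. Hence
$$Q_{k+1}=Q_k+\alpha_ku_k+w_k+o(\alpha_kY_k), \tag{16}$$
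where $w_k(s,a)=\alpha_k(s,a)\,[G_k(s,a)-D_k(s,a)u_k(s,a)]$. The two series
$$\sum_k w_k/Y_k,\qquad\sum_k(I-\gamma\lambda P\mu_k)w_k/Y_k \tag{17}$$
have conditionally centered terms with conditional variances $O(\alpha_k^2)$. They converge with probability one. Fix a sample path with all these properties.

**Step 2: limiting paths.** Let $t_k=\sum_{i<k}\alpha_i$, and take any indices $n_j\to\infty$. For $k\le n_j$, place the value $Q_k/Y_{n_j}$ at time $t_k-t_{n_j}$ and interpolate linearly. These paths are bounded by one.

The weights $Y_k/Y_{n_j}$ are monotone in $k$ and at most one. By summation by parts and (17), the accumulated noise vanishes uniformly on every bounded time interval. The drift $u_k/Y_{n_j}$ is bounded, and it belongs to $U(Q_k/Y_{n_j})$ for the reward $r/Y_{n_j}$. A subsequence of the paths therefore converges locally uniformly to a bounded Lipschitz path $Q(t)$, $t\le0$.

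For the limit path, $B$ and $U$ refer to the reward $r/Y_\infty$, which is zero if $Y_\infty=\lim Y_k$ is infinite. A policy that is greedy for a function sufficiently close to $Q$ is greedy for $Q$. So $U$ is upper semicontinuous in $(Q,r)$, and it has compact values. Taking difference quotients gives $\dot Q\in\operatorname{conv}U(Q)$ a.e.

**Step 3: removing the convex hull in part 1.** Let $H(Q)=Q-\gamma\lambda PM_\epsilon(Q)$. We have $M_\epsilon(Q_k)=\mu_kQ_k$ and $M_\epsilon(Q_{k+1})\ge\mu_kQ_{k+1}$. By (1) and (16),
$$H(Q_{k+1})-H(Q_k)\le\alpha_kB(Q_k)+(I-\gamma\lambda P\mu_k)w_k+o(\alpha_kY_k).$$
The map $H$ is Lipschitz and positively homogeneous. Rescaling and using the second series in (17), we get $\frac d{dt}H(Q)\le B(Q)$ a.e.

By (15), the left side equals $(I-\gamma\lambda P\mu)\dot Q$ for every $\mu$ in the definition of $U(Q)$. The inverse of this matrix is nonnegative, so $\dot Q\le u$ for every $u\in U(Q)$. But $\dot Q$ is a convex combination of such vectors. It must therefore equal each one that has positive weight. Thus $\dot Q\in U(Q)$ a.e.

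**Step 4: conclusion.** Lemma 3 gives $Q(0)=q_\sigma/Y_\infty$. The indices $n_j$ were arbitrary, so $Q_n/Y_n\to q_\sigma/Y_\infty$. If $Y_\infty=\infty$, then $\|Q_n\|/Y_n\to1$ along the record times of $\|Q_n\|$, which is a contradiction. Hence $Y_\infty<\infty$ and $Q_n\to q_\sigma$. ∎

### 5.3 Sharpness of the On-line Condition

**Theorem 5 (Failure of on-line control).** *Let $\sigma=0$ and suppose that*
$$\gamma d>\sqrt{(1-\gamma^2)(1-c^2)}. \tag{18}$$
*There are a finite MDP and step-sizes such that Algorithm 1 with uniform $\epsilon$-greedy exploration satisfies Assumptions 1 and 2, and yet $\Pr(Q_k\to q^*)=0$ for Lebesgue-almost every $Q_0$.*

*Proof.* Choose $\gamma_0<\gamma$ that still satisfies (18), and let every action terminate with probability $1-\gamma_0/\gamma$. The states are $\mathbb Z_N$, with a uniform start. Action $1$ adds $n_1$ to the state and has reward $0$. There are $\ell$ copies of action $2$, which adds $n_2$ and has reward $-1$. Since (18) forces $\epsilon>0$, Assumption 1 holds. Here $q^*=r$, and near $q^*$ the unique greedy policy $\pi^*$ takes action $1$.

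**Step 1: an unstable eigenvalue.** Near $q^*$, the mean direction is $A(Q-q^*)$ with $A=(I-\gamma\lambda P\mu)^{-1}(\gamma P\pi^*-I)$. Let $\chi(s)=e^{2\pi\mathrm i s/N}$ and $\omega_i=\chi(n_i)$. Then $P\chi$ is an eigenvector of $A$ with eigenvalue
$$z=-\frac{1-\gamma_0\omega_1}{1-\gamma_0c\,\omega_1-\gamma_0d\,\omega},\qquad\omega=\frac{\omega_1+\ell\omega_2}{1+\ell}.$$
By choosing $N,n_1,n_2,\ell$, we can approximate any pair $(\omega_1,\omega)$ on the unit circle. It suffices to find such a pair with $\operatorname{Re}z>0$.

Put $R=\sqrt{(1-c)(1-\gamma_0^2)/(1+c)}$. Condition (18) and $d\le1-c$ imply $c<2\gamma_0^2-1\le\gamma_0$, so $1-\gamma_0\le R\le1$. We may therefore choose $\omega_1$ so that $y=1-\gamma_0\omega_1$ has modulus $R$, and take $\omega=y/R$. Since $\operatorname{Re}y=(1-\gamma_0^2+R^2)/2$, the number $-\operatorname{Re}z$ has the sign of
$$(1-c)\operatorname{Re}y+cR^2-\gamma_0dR=R\Big[\sqrt{(1-\gamma_0^2)(1-c^2)}-\gamma_0d\Big]<0 .$$

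**Step 2: the sampled iteration.** Take $\alpha_k=\alpha_0/(k+1)$ and $\alpha_k(s,a)=\alpha_k/D_k(s,a)$. For small $\alpha_0$, each single-transition update is an affine map whose linear part is within distance less than one of $I$. Each episode therefore acts by an invertible affine map.

Sample in advance an independent episode for every $k$ and every deterministic target policy. Under $\pi^*$, all TD errors vanish at $q^*$. The corresponding episode acts on $Q-q^*$ by a linear map, and as in (16) this map is
$$\Phi_k=I+\alpha_kA+W_k+o(\alpha_k).$$
The matrices $W_k$ are independent and centered, with $\mathbb E\|W_k\|^2=O(\alpha_k^2)$. With probability one, both $\sum W_k$ and $\sum(\|W_k\|-\mathbb E\|W_k\|)$ converge.

Split the indices into consecutive blocks whose sums of $\alpha_k$ tend to $1$. Within a block, the partial products of the $\Phi_k$ have uniformly bounded norm and variation. Summation by parts shows that the $W_k$ contribute $o(1)$. Hence the block products tend to $e^A$.

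Split the space into the spectral subspaces of $A$ with positive and with nonpositive real parts. In suitable norms, all matrices close to $e^A$ preserve the cone in which the first component dominates, and they expand that component. The $\Phi_k$ are invertible. Thus, for every $n$, the set $E_n=\{x:\Phi_k\cdots\Phi_nx\to0\}$ is a proper subspace.

If $Q_k\to q^*$, then $\pi_k=\pi^*$ from some index $n$ on, and $Q_n-q^*\in E_n$. There are finitely many possibilities for $\pi_0,\dots,\pi_{n-1}$. So $Q_0$ lies in a countable union of proper affine subspaces determined by the sampled episodes. Fubini's theorem completes the proof. ∎

For $\sigma=0$ we have $b=1-c$, and so
$$\frac{(1-\gamma^2)(1-c^2)}{\gamma^2}=h(2+h)\,b(2-b)\le4h(h+b).$$
On-line $\epsilon$-greedy $Q^*(\lambda)$ with balanced step-sizes therefore always converges when $\lambda\epsilon<\frac12\sqrt{h(h+b)}$, and it can fail when $\lambda\epsilon>2\sqrt{h(h+b)}$.

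**Remark 3.** Yang et al. [2018] state convergence to $q^*$ for every $\sigma$, and their on-line theorem places no restriction on $\lambda$. Under persistent exploration with $\sigma>0$, the limit is $q_\sigma$, which in general differs from $q^*$. Theorem 5 shows that a restriction on $\lambda$ is needed even at $\sigma=0$. Our proofs do not use their convergence statements.

## 6 Numerical Comparison

Table 1 evaluates the bounds for $\sigma=0$ and $\gamma=0.99$. The entries are rounded values of the formulas above.

**Table 1: Bounds on $\lambda$.**

| Statement | $\epsilon=1$ | $\epsilon=0.1$ | $\epsilon=0.01$ |
|---|---|---|---|
| Earlier control guarantee | 0.0051 | 0.0051 | 0.0051 |
| Evaluation bound, hypothesized for control | 0.0051 | 0.051 | 0.51 |
| Exact off-line threshold (Theorems 1, 2) | 0.0051 | 0.024 | 0.092 |
| Off-line $\epsilon$-greedy cycles exist above (Theorem 3) | – | 0.034 | 0.102 |
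| On-line $\epsilon$-greedy convergence below (Theorem 4) | 0.051 | 0.40 | 0.98 |
| On-line failure is possible above (Theorem 5) | 0.14 | 0.88 | – |

The evaluation bound is unsafe for full off-line updates, and it is conservative for small balanced steps.

## 7 Conclusion

We determined how trace length trades off against exploration in $Q(\sigma,\lambda)$ control. For naive $Q(\lambda)$, the off-line threshold is exactly $\lambda(\epsilon+\sqrt\epsilon)=(1-\gamma)/\gamma$. Sampling removes the off-line instability precisely when $\sigma\ge\lambda$. With vanishing balanced step-sizes, the trace parameter that is safe for arbitrary behavior grows from order $1-\gamma$ to order $\sqrt{1-\gamma}$.

Three questions remain open here: the case of equality in (3), the $O(\epsilon)$ term in Corollary 1, and the sharpness of (12) for $0<\sigma<\lambda$. Our on-line guarantees require balanced step-sizes, and all the results are tabular.
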